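\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\ve}{\varepsilon}
\newcommand{\id}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\Dt}{\widetilde{D}_{\max}}
\newcommand{\Mb}{\overline{M}}

\title{A single-copy hashing inequality for\\ variable-length entanglement distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hashing inequality states that ebits can be distilled from many copies of a bipartite state at a rate given by its coherent information $I$. We show that one copy is enough, up to a logarithmic loss, if the number of ebits may be random and classical communication flows both ways. For every finite-dimensional state with $I\ge1$ and every $0<\ve\le 1/I$, we construct an LOCC protocol that acts on a single copy, announces how many ebits it has produced, has fidelity at least $1-\ve$ conditioned on each announcement, and produces at least $I-\log(I/\ve)-10$ ebits on average. The bound does not involve the dimension, and no catalyst is used. For $\ve$ down to exponentially small in $I$, we give states on which no LOCC protocol exceeds it by more than $\log\log(I/\ve)+20$.
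The main tool is a Kraft inequality for entanglement: a condition on partial traces under which two parties can find out which of several orthogonal subspaces contains their state, and distil a different number of ebits from each. It also gives one protocol that meets the smooth-entropy hashing bound for all smoothing parameters at once, up to $\eta$ in probability and $3\log(1/\eta)+11$ ebits. Finally, for $n$ unknown and arbitrarily correlated pairs of fixed dimension, it gives an expected yield of at least $n$ times the coherent information of the average pair, minus $O(\log n)$, at inverse-polynomial error probability.
\end{abstract}

\tableofcontents

\section{Introduction}

The coherent information $I(A\rangle B)_\rho=H(\rho_B)-H(\rho_{AB})$ owes much of its importance to the hashing inequality. Proved by Bennett, DiVincenzo, Smolin, and Wootters for Bell-diagonal states~\cite{BDSW} and by Devetak and Winter in general~\cite{DW}, it says that local operations and classical communication (LOCC) turn $n$ copies of $\rho$ into $nI(A\rangle B)_\rho-o(n)$ nearly perfect ebits. For a single copy, the known hashing and decoupling bounds fix the size of the output in advance and replace the coherent information by a smooth entropy~\cite{BD,DBWR,FWTD,RT}. Some replacement is then unavoidable, because there are states of arbitrarily large coherent information from which not even one good ebit can be extracted deterministically. Von Neumann entropies are therefore usually given an operational meaning either in a many-copy limit or with the help of an entangled catalyst~\cite{KDS}.

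The work of Regula, Lami, and Datta~\cite{RLD} suggests a third possibility. They showed that a variant $\Dt^p$ of the smooth max-relative entropy is attained by a measurement and carries the same information as the hypothesis testing relative entropy. They also rewrote Frenkel's formula~\cite{Frenkel} for the Umegaki relative entropy as an integral over the smoothing parameter $p$. Up to an additive constant, the coherent information is thus the \emph{average} of its one-shot counterparts. One may ask whether this average is the expected yield of an actual protocol. Such a protocol would have to achieve, on one copy, what is normally achieved by a different protocol for each $p$. The difficulty is that each of these consumes the state, and that the measurements attaining $\Dt^p$ are nonlocal and in general do not commute with each other. Alice and Bob would have to find out by LOCC how much entanglement they can get, without spoiling it in the process.

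Earlier results point in both directions. For pure states, the largest expected yield of exact maximally entangled states from one copy was determined by Jonathan and Plenio~\cite{JP} and by Hardy~\cite{Hardy}. For classical sources, Li and Anantharam~\cite{LA} proved that one sample of $(X,Y)$ gives a variable-length secret key whose expected length is at least $I(X;Y)$ minus logarithmic terms. Theirs is the closest precedent for our result. On the other hand, Anshu, Garg, Harrow, and Yao~\cite{AGHY} showed that Huffman coding has no analogue for quantum state transfer or state redistribution: at small error, the expected cost of these tasks can be far larger than the corresponding von Neumann quantity, even with interaction. Here we show that entanglement distillation behaves like the classical task, for all mixed states.

\section{Summary of main results}

We consider LOCC protocols that act on one copy of $\rho_{AB}$ and end with a number $K$, known to both parties, and with $K$ pairs of qubits. Let $L^\ve(\rho)$ be the supremum of $\EE K$ over the protocols whose output, conditioned on any value $K=k$, has fidelity at least $1-\ve$ with $k$ ebits. Systems are finite-dimensional, and we abbreviate $I=I(A\rangle B)_\rho$.

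Our main result, Theorem~\ref{thm:hashing}, implies that
\begin{equation}\label{eq:main}
 L^\ve(\rho)\ \ge\ I-\log\frac{I}{\ve}-10
 \qquad\text{whenever } I\ge1 \text{ and } 0<\ve\le\frac1I .
\end{equation}
Nothing about the state enters except its coherent information. The correction is optimal up to a doubly logarithmic term. For all $n\ge8$ and $2^{-n}\le\ve\le 1/(2n)$, Theorem~\ref{thm:tight} gives a state with $n\le I\le2n$ and
\begin{equation}
 L^\ve(\rho)\ \le\ I-\log\frac I\ve+\log\log\frac I\ve+10 .
\end{equation}
Both the variable length and the two-way communication are necessary (Section~\ref{sec:defs}). To our knowledge, \eqref{eq:main} is the first guarantee that a single copy of a general mixed state yields nearly its full coherent information under unassisted LOCC. It leads to a characterisation of $L^\ve$: if $I^*\ge1$ is the supremum of the coherent information that LOCC can produce from one copy, and $\ve\le1/(4I^*)$, then $I^*-\log(I^*/\ve)-10\le L^\ve(\rho)\le I^*+3$ (Corollary~\ref{cor:char}).

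The main tool is Theorem~\ref{thm:kraft}. Suppose that orthogonal projectors $T_0,T_1,\dots$ on $AB$ sum to the identity and satisfy
\begin{equation}
 \sum_{k\ge1}2^k\,\Tr_AT_k\ \le\ \delta\,\id_B .
\end{equation}
Then one LOCC protocol turns every state in the range of $T_k$ into $k$ ebits, for every $k$, with error at most $8\delta$. The error does not grow with the number of subspaces. We combine this with a pinching estimate that is free of dimension factors (Lemma~\ref{lem:pinch}).

The same construction controls the whole distribution of the yield. For every $\rho$ and $\eta\in(0,1)$, Theorem~\ref{thm:all} gives one protocol for which
\begin{equation}
 \Pr\Big[\text{the output is correct and } K\ge\Dt^{p}(\rho_{AB}\|\id_A\otimes\rho_B)-3\log\tfrac1\eta-11\Big]\ \ge\ p-\eta
\end{equation}
for all $p\in(0,1)$ simultaneously. For maximally correlated states, this is optimal at every $p$ up to terms of the same kind.

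In Section~\ref{sec:unknown} we drop the assumption that the state is known. Theorem~\ref{thm:universal} gives a protocol on $n$ pairs of systems of fixed dimension that errs with probability at most $\eta$ on \emph{every} input $\tau_{A^nB^n}$. Its expected number of correct ebits is at least
\begin{equation}
 n\,I(A\rangle B)_{\bar\tau}-\log\frac1\eta-O(\log n),
\end{equation}
where $\bar\tau$ is the average single-pair marginal of $\tau$ and $\eta\le\lceil n\log d_A\rceil^{-2}$.

All of these results are information-theoretic. The protocols use up to $O(\log\dim A)$ rounds, where $A$ is Alice's whole system, and we do not claim that Bob's operations are computationally efficient.

\section{Variable-length distillation and smooth divergences}\label{sec:defs}

Hilbert spaces are finite-dimensional unless stated otherwise, and $d_A=\dim A$. We write $\log$ for the binary logarithm and $\log_+x=\max\{0,\log x\}$, with $\log_+0=0$. Braces, as in $\{S\ge\frac12\}$, denote spectral projectors, and $Q^\perp=\id-Q$. Identity factors are often left implicit.

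\subsection{Protocols and their expected yield}

Let $\Phi_k$ be the projector onto $\ket{\Phi_k}=2^{-k/2}\sum_{x\in\{0,1\}^k}\ket{xx}$, with $\Phi_0=1$. A \emph{protocol} is a finite-round LOCC instrument $(\Lambda_k)_{k\ge0}$ with finitely many outcomes. The outcome $K=k$ is known to both parties, and $\Lambda_k$ maps $AB$ to $k$ pairs of qubits. No shared entanglement is available apart from the input. We describe a protocol by the POVM
\begin{equation}
 M_k\coloneqq\Lambda_k^\dagger(\Phi_k),\qquad \Mb_k\coloneqq\Lambda_k^\dagger(\id-\Phi_k).
\end{equation}
For an input $\rho$, put $s_k\coloneqq\Tr\rho M_k$ and $q_k\coloneqq\Tr\rho\Mb_k$. We call $s_k$ the probability that $K=k$ and the output is \emph{correct}. The \emph{error probability} is $q\coloneqq\sum_kq_k$, and the \emph{expected number of correct ebits} is $\sum_kks_k$.

A protocol is \emph{$\ve$-faithful} on $\rho$ if $q_k\le\ve(s_k+q_k)$ for every $k$. For $\ve\in(0,1]$ we define
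\begin{equation}
 L^\ve(\rho)\coloneqq\sup\Big\{\sum_kk\,(s_k+q_k)\ \Big|\ \text{the protocol is $\ve$-faithful on }\rho\Big\}.
\end{equation}
As in~\cite{LA}, the fidelity is required separately for each length. This rules out inflating the yield by occasionally announcing a very long but worthless output.

Each $\Lambda_k$ preserves separability, and a separable state has overlap at most $2^{-k}$ with $\Phi_k$. Hence every protocol obeys
\begin{equation}\label{eq:sep}
 \Tr\sigma M_k\le2^{-k}\,\Tr\sigma(M_k+\Mb_k)\qquad\text{for all separable }\sigma .
\end{equation}

This already shows why the model has to be as general as it is. Let $\ve<\frac13$ and $\rho=(1-3\ve)\Phi_m+3\ve\sigma$, where $\sigma=2^{-m}\sum_x\proj{xx}$. Then $I\ge(1-3\ve)m-1$. Suppose that $K$ is constant, or that all messages go in one direction, so that $K$ is determined by the sender's local instrument. Since $\Phi_m$ and $\sigma$ have the same marginals, $K$ has the same distribution on both. By~\eqref{eq:sep}, the infidelity conditioned on any $k\ge1$ is at least $3\ve/2$. An $\ve$-faithful protocol of either kind therefore yields nothing, however large $m$ is.

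\subsection{Smooth coherent information}

For a state $\rho$ and an operator $\sigma\ge0$, the modified smooth max-relative entropy is~\cite{DL,RLD}
\begin{equation}
 \Dt^p(\rho\|\sigma)\coloneqq\log\inf\big\{\lambda\ge0\ \big|\ \Tr(\rho-\lambda\sigma)_+\le p\big\}.
\end{equation}
We write $I^p\coloneqq\Dt^p(\rho_{AB}\|\id_A\otimes\rho_B)$. The function $\lambda\mapsto\Tr(\rho_{AB}-\lambda\,\id_A\otimes\rho_B)_+$ is continuous, equals $1$ at $\lambda=0$, and vanishes for large $\lambda$. Consequently,
\begin{equation}\label{eq:inverse}
 \Tr\big(\rho_{AB}-2^{I^p}\,\id_A\otimes\rho_B\big)_+=p\qquad\text{for all }p\in(0,1).
\end{equation}

Rotating Frenkel's integral, as proposed in~\cite{RLD}, leads to
\begin{equation}\label{eq:frenkel}
 I=\log e+\int_0^1I^p\,\mathrm{d}p .
\end{equation}
Indeed, for two states one can insert $\Tr(u\sigma-\rho)_+=\Tr(\rho-u\sigma)_+-1+u$ into Frenkel's formula in the form of~\cite[Corollary~2.3]{HT}. It then says that $D(\rho\|\sigma)-\log e$ is the mean of a random variable with tail function $r\mapsto\Tr(\rho-2^r\sigma)_+$, and this statement is unaffected by rescaling $\sigma$. Equation~\eqref{eq:frenkel} motivates what follows, but the proofs do not use it.

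\section{A Kraft inequality for entanglement}\label{sec:kraft}

We first treat inputs that are promised to lie in one of several orthogonal subspaces. Alice and Bob are not told which one, and the subspaces need not have any local structure.

\begin{theorem}[Kraft inequality for entanglement]\label{thm:kraft}
Let $T_0,T_1,\dots$ be mutually orthogonal projectors on $AB$ that sum to $\id$. Assume that, for some $\delta\in(0,1]$,
\begin{equation}\label{eq:kraft}
 \sum_{k\ge1}2^k\,\Tr_AT_k\le\delta\,\id_B .
\end{equation}
Then there is a protocol such that
\begin{equation}\label{eq:kraft-out}
 T_kM_kT_k\ge(1-8\delta)\,T_k\qquad\text{for all }k\ge0 .
\end{equation}
Both $T_k$ and $M_k$ vanish for $k>\lceil\log d_A\rceil$.
\end{theorem}

To explain the name, suppose that $T_k$ is spanned by $r_k$ of the Bell basis states of $m$ qubit pairs. Then~\eqref{eq:kraft} reads $\sum_{k\ge1} r_k2^{-(m-k)}\le\delta$. This is Kraft's inequality, with slack $\delta$, for a code with $r_k$ words of length $m-k$.

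In the protocol, Alice scrambles her qubits and measures them one at a time, and Bob stops her as soon as he can decode. The same pattern appears in classical interactive key agreement~\cite{HTW,LA}. Random stabiliser checks go back to~\cite{BDSW}, and our decoder is a truncated transpose channel~\cite{BK}. What has to be controlled in the quantum case is the damage done by Bob's unsuccessful attempts. The following lemma does this.

\begin{lemma}\label{lem:seq}
Let $\ket v$ be a unit vector and $Q_1,\dots,Q_r$ projectors. Put $\ket\phi=Q_r^\perp\cdots Q_1^\perp\ket v$ and $\beta=\sum_j\bra vQ_j\ket v$. Then $1-\|\phi\|^2\le4\beta$. If moreover $S\ge\proj v$, then
\begin{equation}\label{eq:seq}
 1-\big|\bra vf(S)\ket\phi\big|^2\le4\beta+8\big(\bra vS\ket v-1\big),
 \qquad\text{where }
 f(s)\coloneqq\begin{cases}s^{-1/2}&s\ge\frac12,\\ 0&s<\frac12.\end{cases}
\end{equation}
\end{lemma}

The first assertion is Gao's quantum union bound~\cite{Gao}. The second appends a square-root measurement to it and keeps the error linear in both terms. The proof is in Appendix~\ref{app:seq}.

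\begin{proof}[Proof of Theorem~\ref{thm:kraft}]
Let $m=\lceil\log d_A\rceil$. If $T_k\ne0$, then $\Tr_AT_k$ dominates a state of rank at most $d_A$, so its norm is at least $1/d_A$. By~\eqref{eq:kraft}, this forces $k\le m$. Alice embeds $A$ into $m$ qubits, and we extend the projectors by zero.

\emph{The protocol.} Alice applies a uniformly random $m$-qubit Clifford unitary $U$ and announces it. For $1\le k\le m$, let $x\in\{0,1\}^{m-k}$ label the computational basis of her qubits $k+1,\dots,m$. Then $T_{k,x}\coloneqq\bra xUT_kU^\dagger\ket x$ is a positive semidefinite operator on qubits $1,\dots,k$ and $B$. Define
\begin{equation}
 S_{k,x}\coloneqq2^m\Tr_{1\dots k}T_{k,x},\qquad
 Q_{k,x}\coloneqq\{S_{k,x}\ge\tfrac12\},\qquad
 Y_{k,x}\coloneqq2^{m-k}f(S_{k,x})\,T_{k,x}\,f(S_{k,x}).
\end{equation}
The first two operators act on $B$ alone. The third satisfies $Y_{k,x}\ge0$ and $\Tr_{1\dots k}Y_{k,x}=2^{-k}Q_{k,x}$. By Choi's theorem, there is therefore a channel $\mathcal D_{k,x}$ from the range of $Q_{k,x}$ to $k$ qubits with $(\mathrm{id}\otimes\mathcal D_{k,x}^\dagger)(\Phi_k)=Y_{k,x}$.

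The parties go through the rounds $k=m,m-1,\dots,1$. At the start of round $k$, Alice has measured qubits $k+1,\dots,m$ in the computational basis and announced the result $x$. Bob performs the projective measurement $(Q_{k,x},Q_{k,x}^\perp)$.
\begin{itemize}
 \item On the first outcome he announces $K=k$ and applies $\mathcal D_{k,x}$. The output consists of his $k$ qubits and Alice's $k$ unmeasured ones.
 \item On the second outcome Alice measures qubit $k$, announces the result, and the next round begins.
\end{itemize}
If Bob never stops, then $K=0$.

\emph{The operators $M_k$.} Fix $U$ and let $M_k^U$ be the operator of the protocol run with this $U$, so that $M_k=\EE_UM_k^U$. Put
\begin{equation}
 S_k\coloneqq\sum_x\id_{1\dots k}\otimes\proj x\otimes S_{k,x},\qquad
 Q_k\coloneqq\{S_k\ge\tfrac12\},\qquad
 R_k\coloneqq Q_{k+1}^\perp\cdots Q_m^\perp ,
\end{equation}
with $R_m=\id$. Every $Q_j$ commutes with the computational basis measurement of each of Alice's qubits. The event of reaching round $k$ with record $x$ therefore has Kraus operator $\bra xR_kU$. It follows that $UM_0^UU^\dagger=R_0^\dagger R_0$ and that, for $k\ge1$,
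\begin{equation}\label{eq:MkU}
 UM_k^UU^\dagger=R_k^\dagger\Big(\sum_x\proj x\otimes Y_{k,x}\Big)R_k
 \ \ge\ R_k^\dagger f(S_k)\,UT_kU^\dagger f(S_k)R_k .
\end{equation}
The last step is the pinching inequality $2^{m-k}\sum_x\proj xX\proj x\ge X$ for $X\ge0$.

Let $\ket{v_0}$ be a unit vector in the range of $T_k$, and put $\ket v=U\ket{v_0}$. Let $G_j$ be the set of the $2^{m+j}$ Pauli strings that act as $\id$ or $Z$ on each of the qubits $j+1,\dots,m$. Summing over conjugations by $G_j$ depolarises the first $j$ qubits and dephases the others, so
\begin{equation}\label{eq:orbit}
 S_j=\sum_{g\in G_j}g\,UT_jU^\dagger g^\dagger=UT_jU^\dagger+C_j,
 \qquad C_j\coloneqq\sum_{g\in G_j\setminus\{\id\}}g\,UT_jU^\dagger g^\dagger\ge0 .
\end{equation}
For $j>k$ we have $T_j\ket{v_0}=0$ and $Q_j\le2S_j$, and hence $\bra vQ_j\ket v\le2\bra vC_j\ket v$. If $k\ge1$, we also have $S_k\ge\proj v$ and $\bra vS_k\ket v=1+\bra vC_k\ket v$. In that case~\eqref{eq:MkU} and $UT_kU^\dagger\ge\proj v$ give $\bra{v_0}M_k^U\ket{v_0}\ge|\bra vf(S_k)R_k\ket v|^2$. We now apply Lemma~\ref{lem:seq}, using its first part for $k=0$ and its second part for $k\ge1$. The result is
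\begin{equation}\label{eq:fixedU}
 1-\bra{v_0}M_k^U\ket{v_0}\le8\sum_{j=1}^m\bra{v_0}U^\dagger C_jU\ket{v_0}.
\end{equation}

\emph{The average over $U$.} For $g\ne\id$, the operator $U^\dagger gU$ is, up to a phase, uniformly distributed over the $4^m-1$ non-identity Pauli strings $h$. The sum over all Pauli strings is $\sum_hhT_jh^\dagger=2^m\,\id\otimes\Tr_AT_j$. Since $j\le m$,
\begin{equation}
 \EE_U\,U^\dagger C_jU=\frac{2^{m+j}-1}{4^m-1}\sum_{h\ne\id}hT_jh^\dagger
 \ \le\ 2^{j-m}\sum_hhT_jh^\dagger=2^j\,\id\otimes\Tr_AT_j .
\end{equation}
By~\eqref{eq:kraft}, the average of the right-hand side of~\eqref{eq:fixedU} is at most $8\delta$. This proves~\eqref{eq:kraft-out}.
\end{proof}

We will always obtain the projectors from an operator $\Omega\ge0$ on $AB$ with $\Tr_A\Omega\le\id_B$. For $\delta\in(0,1]$, let
\begin{equation}\label{eq:levels}
 T_0\coloneqq\{\delta\Omega<2\},\qquad T_k\coloneqq\{2^k\le\delta\Omega<2^{k+1}\}\quad(k\ge1).
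\end{equation}
Then $\sum_{k\ge1}2^kT_k\le\delta\Omega$, so~\eqref{eq:kraft} holds. Comparing eigenvalues also shows that
\begin{equation}\label{eq:levels-mean}
 \sum_kk\,T_k\ \ge\ \log_+\Omega-\log\frac2\delta .
\end{equation}

\section{Pinching without dimension factors}\label{sec:pinch}

If $\rho_{AB}$ commutes with $\id_A\otimes\rho_B$, the natural choice is $\Omega=\rho_{AB}\,\rho_B^{-1}$, for which $\Tr\rho\log\Omega=I$. In general, Bob can enforce a similar structure by a coarse measurement of $\rho_B$. For $j\ge0$, define
\begin{equation}\label{eq:Omega}
 P_j\coloneqq\{2^{-j-1}<\rho_B\le2^{-j}\},\qquad
 \rho'\coloneqq\sum_jP_j\,\rho\,P_j,\qquad
 \Omega_\rho\coloneqq\sum_j2^jP_j\,\rho\,P_j .
\end{equation}
Then $\Omega_\rho$ commutes with $\rho'$ and with every $P_j$, and $\Tr_A\Omega_\rho=\sum_j2^jP_j\rho_B\le\id_B$.

Pinchings of this kind are standard~\cite{HP,TH}. Their cost is usually bounded by the logarithm of the number of blocks, which is not controlled by $I$. We need the following estimates instead.

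\begin{lemma}\label{lem:pinch}
Let $\rho_{AB}$ be any state.
\begin{enumerate}
 \item[(a)] If $I\ge1$, then $\Tr\rho\log_+\Omega_\rho=\Tr\rho'\log_+\Omega_\rho\ge I-\log I-3$.
 \item[(b)] For all $\gamma,\lambda>0$, it holds that $\Tr\rho'\{\Omega_\rho>\gamma\}\ge\Tr(\rho-\lambda\,\id_A\otimes\rho_B)_+-4\sqrt{\gamma/\lambda}$.
\end{enumerate}
\end{lemma}

The proof compares both sides with the classical distribution of Nussbaum and Szko{\l}a~\cite{NS}, which Li~\cite{Li} also used to obtain dimension-free bounds in hypothesis testing. The derivation of~\eqref{eq:NS} below follows the argument of~\cite{NS}.

\begin{proof}
Write $\rho=\sum_ir_i\proj{a_i}$ with orthonormal $\ket{a_i}$ and $r_i>0$. Put $w_{ij}=\|P_j\ket{a_i}\|^2$. Since $\rho$ is supported on $A\otimes\operatorname{supp}\rho_B$, we have $\sum_jw_{ij}=1$. Draw $(i,j)$ with probability $r_iw_{ij}$, and set
\begin{equation}
 Z\coloneqq j+\log r_i,\qquad W\coloneqq w_{ij}.
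\end{equation}
An eigenvalue $s$ of $\rho_B$ in block $j$ satisfies $j>-\log s-1$. Therefore $\EE Z\ge I-1$.

Let $h$ be a function on $[0,\infty)$ such that $t\mapsto t\,h(t)$ is convex. The block $\Omega_j=2^jP_j\rho P_j$ has the same nonzero eigenvalues as the Gram matrix of the vectors $\sqrt{2^jr_i}\,P_j\ket{a_i}$. The diagonal entries of this matrix are $2^jr_iw_{ij}$, and they are majorised by its eigenvalues. Hence
\begin{equation}\label{eq:major}
 \Tr\rho'\,h(\Omega_\rho)=\sum_j2^{-j}\Tr\Omega_j\,h(\Omega_j)
 \ \ge\ \sum_{i,j}r_iw_{ij}\,h(2^jr_iw_{ij})=\EE\,h(2^ZW).
\end{equation}

(a) The equality holds because $\Omega_\rho$ commutes with each $P_j$. For the inequality we may assume that $\nu\coloneqq I-1\ge1$, as the right-hand side is negative otherwise. Taking $h=\log_+$ in~\eqref{eq:major} gives
\begin{equation}\label{eq:a1}
 \Tr\rho'\log_+\Omega_\rho\ \ge\ \EE Z_++\EE\big[1_{Z\ge0}\log W\big].
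\end{equation}
Let $\pi(l)=\frac1{1+\nu}\big(\frac\nu{1+\nu}\big)^l$ for $l=0,1,\dots$ For fixed $i$, different values of $j$ give different values of $\lfloor Z\rfloor$. Thus $\EE[1_{Z\ge0}\,\pi(\lfloor Z\rfloor)/W]\le\sum_ir_i\sum_l\pi(l)=1$. Together with $\log t\le\frac{\log e}{e}\,t$, this implies
\begin{equation}\label{eq:a2}
 \EE\big[1_{Z\ge0}\log W\big]\ \ge\ \EE\big[1_{Z\ge0}\log\pi(\lfloor Z\rfloor)\big]-\frac{\log e}e
 \ \ge\ -\log I-\log\Big(1+\frac1\nu\Big)\EE Z_+-\frac{\log e}{e}.
\end{equation}
Insert~\eqref{eq:a2} into~\eqref{eq:a1}. The coefficient $1-\log(1+1/\nu)$ of $\EE Z_+$ is nonnegative, and $\EE Z_+\ge\nu$. Since $\nu\log(1+1/\nu)\le\log e$, we obtain the lower bound $\nu-\log I-(1+\frac1e)\log e$, which exceeds $I-\log I-3$.

(b) Let $\Pi=\{\rho>\lambda\,\id_A\otimes\rho_B\}$. For vectors $y,z$ and numbers $\alpha,\alpha'>0$, one has $\alpha\|y\|^2+\alpha'\|z\|^2\ge\frac{\alpha\alpha'}{\alpha+\alpha'}\|y+z\|^2$. Therefore
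\begin{equation}\label{eq:NS}
\begin{aligned}
 1-\Tr(\rho-\lambda\,\id_A\otimes\rho_B)_+&=\Tr\Pi^\perp\rho+\lambda\Tr\Pi(\id_A\otimes\rho_B)\Pi\\
 &\ge\sum_{i,j}\Big(r_i\,\|P_j\Pi^\perp\ket{a_i}\|^2+\lambda2^{-j-1}\|P_j\Pi\ket{a_i}\|^2\Big)
 \ \ge\ \EE\,\frac{\lambda}{2^{Z+1}+\lambda}.
\end{aligned}
\end{equation}
It follows that, for every real $z$,
\begin{equation}
 \Tr(\rho-\lambda\,\id_A\otimes\rho_B)_+\le\Pr[Z\ge z]+2^{z+1}/\lambda .
\end{equation}
Next, take $h(t)=(1-\gamma/t)_+$ in~\eqref{eq:major}, with $h(0)=0$. This gives
\begin{equation}
 \Tr\rho'\{\Omega_\rho>\gamma\}\ \ge\ \Pr[Z\ge z]-\gamma\,\EE\big[1_{Z\ge z}\,2^{-Z}/W\big]\ \ge\ \Pr[Z\ge z]-\gamma\,2^{1-z},
\end{equation}
where the last step sums a geometric series in $j$ for each $i$. The choice $2^z=\sqrt{\gamma\lambda}$ completes the proof.
\end{proof}

\section{Single-copy hashing bounds}\label{sec:main}

Given $\rho$ and $\delta\in(0,\frac18]$, the \emph{basic protocol} is as follows. Bob applies the local pinching that turns $\rho$ into $\rho'$. The parties then run the protocol of Theorem~\ref{thm:kraft} for the projectors~\eqref{eq:levels} built from $\Omega_\rho$. These commute with $\rho'$, so $\rho'=\sum_kT_k\rho'T_k$. By~\eqref{eq:kraft-out},
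\begin{equation}\label{eq:basic}
 s_k\ge(1-8\delta)\Tr\rho'T_k\quad\text{for all }k\ge0,\qquad\text{and hence}\qquad q\le8\delta .
\end{equation}

\subsection{All smoothing parameters at once}

\begin{theorem}\label{thm:all}
For every state $\rho_{AB}$ and every $\eta\in(0,1)$, there is a protocol with error probability at most $\eta/2$ on $\rho$ such that
\begin{equation}\label{eq:all}
 \sum_{k\,\ge\, I^p-3\log(1/\eta)-11}s_k\ \ge\ p-\eta\qquad\text{for all }p\in(0,1).
\end{equation}
\end{theorem}

For one prescribed $p$, bounds of this type are the familiar one-shot hashing bounds~\cite{BD,DBWR,FWTD}. The point here is that the protocol does not depend on $p$.

\begin{proof}
Use the basic protocol with $\delta=\eta/16$. Given $p$, put $\lambda=2^{I^p}$ and $\gamma=\lambda\eta^2/64$. Lemma~\ref{lem:pinch}(b) and~\eqref{eq:inverse} give $\Tr\rho'\{\Omega_\rho>\gamma\}\ge p-\eta/2$. An eigenvector of $\Omega_\rho$ with eigenvalue above $\gamma$ lies in the range of some $T_k$ with
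\begin{equation}
 k>\log(\delta\gamma)-1=I^p-3\log\tfrac1\eta-11 .
\end{equation}
The claim now follows from~\eqref{eq:basic}, since $8\delta=\eta/2$.
\end{proof}

The equivalence in~\cite[Theorem~4]{RLD} contains the inequality $\Dt^{1-\alpha-\eta}\ge D_H^{\alpha}-\log\frac1\eta$ for $\alpha+\eta<1$, where $D_H^\alpha$ is the hypothesis testing relative entropy. For every such $\alpha$, the same protocol therefore produces at least $D_H^\alpha(\rho_{AB}\|\id_A\otimes\rho_B)-4\log\frac1\eta-11$ correct ebits with probability at least $1-\alpha-2\eta$.

The curve $p\mapsto I^p$ is the right one for maximally correlated states, that is, states supported on the span of the vectors $\ket{xx}$. These include all pure states, written in their Schmidt bases. The operator $\id_A\otimes\rho_B$ leaves this span invariant, and its restriction to it is a separable state $\sigma$. Thus $\Tr(\rho-2^{I^p}\sigma)_+=p$. For an arbitrary protocol, let $M$ be the sum of the $M_k$ with $k\ge I^p+\log\frac1\eta$. Then~\eqref{eq:sep} gives
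\begin{equation}
 \sum_{k\,\ge\, I^p+\log(1/\eta)}s_k=\Tr\rho M\le p+2^{I^p}\Tr\sigma M\le p+\eta .
\end{equation}

\subsection{The expected yield}

To bound $L^\ve$, we must pass from a small overall error to a small error conditioned on each length. We do so by sacrificing a few pairs in a test, as in~\cite{BDSW,ASY}. The idea of adapting the size of the test to the error of each branch is taken from~\cite[Lemma~1]{LA}.

\begin{lemma}\label{lem:verify}
If some protocol has probabilities $(s_k)_k$ and error probability $q$ on $\rho$, then for every $\ve\in(0,1]$,
\begin{equation}
 L^\ve(\rho)\ge\sum_kk\,s_k-\log\Big(1+\frac q\ve\Big)-1 .
\end{equation}
\end{lemma}

\begin{proof}
For $s_k>0$, let $t_k=\lceil\log(1+\frac{q_k}{\ve s_k})\rceil$. After the outcome $k$, the parties output nothing if $s_k=0$ or $t_k\ge k$. Otherwise they apply $V\otimes\overline V$ for a uniformly random $k$-qubit Clifford unitary $V$. This turns the unnormalised state of the branch into
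\begin{equation}
 s_k\Phi_k+q_k\,\frac{\id-\Phi_k}{4^k-1}.
\end{equation}
They then measure $t=t_k$ pairs in the computational basis. If the results agree, they output the remaining $k-t$ pairs, and otherwise nothing.

The state $\Phi_k$ always passes the test and becomes $\Phi_{k-t}$. The branch therefore contributes at least $s_k$ to the probability of a correct output of length $k-t$. Its contribution to the probability of an incorrect one is
\begin{equation}
 q_k\,\frac{2^t(4^{k-t}-1)}{4^k-1}\le2^{-t}q_k\le\ve s_k .
\end{equation}
Summing over the branches with the same final length shows that the new protocol is $\ve$-faithful. Its expected length is at least $\sum_{k:s_k>0}s_k(k-t_k)$. Finally, $\sum_ks_k\le1$ and the concavity of $u\mapsto\log(1+u)$ give $\sum_{k:s_k>0}s_kt_k\le1+\log(1+q/\ve)$.
\end{proof}

\begin{theorem}[Single-copy hashing inequality]\label{thm:hashing}
Let $\rho_{AB}$ be a finite-dimensional state with coherent information $I\ge1$. For every $\ve\in(0,1]$,
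\begin{equation}\label{eq:hashing}
 L^\ve(\rho)\ \ge\ I-\log I-\log\Big(I+\frac1\ve\Big)-9 .
\end{equation}
In particular, $L^\ve(\rho)\ge I-\log(I/\ve)-10$ whenever $\ve\le1/I$.
\end{theorem}

For comparison, the classical bound of~\cite[Theorem~1]{LA} on the expected key length is $I(X;Y)-3\log(I(X;Y)+1)-2\log\frac1\ve-15$. There $\ve$ is a total variation distance, so the two coefficients of $\log\frac1\ve$ are not directly comparable.

\begin{proof}
Use the basic protocol with $\delta=1/(8I)$. By~\eqref{eq:levels-mean} and Lemma~\ref{lem:pinch}(a),
\begin{equation}
 \sum_kk\Tr\rho'T_k\ \ge\ I-\log I-3-\log(16I)=I-2\log I-7 .
\end{equation}
The right-hand side is at most $I$, so multiplying it by $1-8\delta=1-1/I$ lowers it by at most $1$. Hence~\eqref{eq:basic} gives $\sum_kks_k\ge I-2\log I-8$ and $q\le1/I$. Lemma~\ref{lem:verify} now yields
\begin{equation}
 L^\ve(\rho)\ge I-2\log I-\log\Big(1+\frac1{I\ve}\Big)-9,
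\end{equation}
which is~\eqref{eq:hashing}. For $\ve\le1/I$ we have $I+1/\ve\le2/\ve$.
\end{proof}

\subsection{Tightness of the correction}

The loss $\log(I/\ve)$ has two sources. Measuring the length destroys any superposition of different lengths, and excluding a separable component requires a test. The next result shows that one state can force both losses on every protocol.

\begin{theorem}\label{thm:tight}
For every integer $n\ge8$ and every $\ve$ with $2^{-n}\le\ve\le\frac1{2n}$, there is a state $\rho$ with $n\le I\le2n$ and
\begin{equation}
 L^\ve(\rho)\ \le\ I-\log\frac I\ve+\log\log\frac I\ve+10 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{The state.} Let $A=B=\bigoplus_{j=n+1}^{2n}\mathbb C^{2^j}$, and place $\ket{\Phi_j}$ in the $j$th summands. Put $y=\log(n/\ve)\ge7$ and
\begin{equation}
 \ket\psi=\frac1{\sqrt n}\sum_{j=n+1}^{2n}\ket{\Phi_j},\qquad
 \rho=\Big(1-\frac1y\Big)\proj\psi+\frac1y\,\sigma ,
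\end{equation}
where $\sigma$ is $\proj\psi$ dephased in the computational basis. The state $\sigma$ is separable, and $\sigma\ge\frac1n\sum_j2^{-j}\Phi_j$. With $\bar\jmath=(3n+1)/2$, both $\rho_B$ and $\sigma$ have entropy $H\coloneqq\bar\jmath+\log n$. The entropy of $\rho$ lies between $H/y$ and $H/y+1$, so
\begin{equation}\label{eq:I-range}
 \Big(1-\frac1y\Big)H-1\le I\le\Big(1-\frac1y\Big)H .
\end{equation}
For $n\ge8$ this implies $n\le I\le2n$.

\emph{The constraint on a protocol.} Consider any protocol that is $\ve$-faithful on $\rho$. Its error probability is at most $\ve$, and $\sigma\le y\rho$. By~\eqref{eq:sep},
\begin{equation}\label{eq:budget}
 \sum_{k\ge1}(2^k-1)\Tr\sigma M_k\le\sum_k\Tr\sigma\Mb_k\le\ve y .
\end{equation}
Let $M_k'$ be the compression of $M_k$ to the span of the vectors $\ket{\Phi_j}$. On this span, define $\Gamma=\id+\sum_{k\ge1}(2^k-1)M_k'$, with entries $\Gamma_{jl}=\bra{\Phi_j}\Gamma\ket{\Phi_l}$. From~\eqref{eq:budget} we get
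\begin{equation}\label{eq:diag}
 \frac1n\sum_j2^{-j}\Gamma_{jj}\le2^{-n}+\ve y\le2\ve y .
\end{equation}
Complete $(M_k')_{k\ge1}$ to a POVM by adding an outcome $k=0$. The operator Jensen inequality for the logarithm then gives $\sum_kkM_k'\le\log\Gamma$.

\emph{Bounding the logarithm.} By operator concavity, $\ln\Gamma$ lies below its tangent at $a\sum_j2^j\Phi_j$, for any $a>0$. The derivative of the logarithm at a diagonal matrix multiplies the entries by divided differences (see~\cite[Chapter~V]{Bhatia}). Hence
\begin{equation}\label{eq:tangent}
 \bra\psi\ln\Gamma\ket\psi\le\ln(a2^{\bar\jmath})-1+\frac1{an}\sum_{j,l}\kappa(j-l)\,2^{-(j+l)/2}\,\Gamma_{jl},
 \qquad\kappa(u)\coloneqq\frac{u\ln2}{2\sinh(u\ln2/2)},
\end{equation}
with $\kappa(0)=1$. The function $\kappa$ is positive, even, and decreasing on $[0,\infty)$. Therefore
\begin{equation}
 \sum_{u\in\mathbb Z}\kappa(u)\le1+\int_{\mathbb R}\kappa(u)\,\mathrm du=1+\frac{\pi^2}{\ln2}<16 .
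\end{equation}
Positivity of $\Gamma$ gives $2^{-(j+l)/2}|\Gamma_{jl}|\le\frac12(2^{-j}\Gamma_{jj}+2^{-l}\Gamma_{ll})$. By~\eqref{eq:diag}, the last term of the bound~\eqref{eq:tangent} is then at most $32\ve y/a$. Choosing $a=32\ve y$, we conclude that
\begin{equation}
 \sum_kk\bra\psi M_k\ket\psi\le\bar\jmath+\log(32\ve y)=H-y+\log y+5 .
\end{equation}

\emph{Conclusion.} Since $k\le2^k-1$, the bound~\eqref{eq:budget} also gives $\frac1y\sum_kk\Tr\sigma M_k\le\ve$. Using~\eqref{eq:I-range},
\begin{equation}
 \sum_kk\,s_k\le\Big(1-\frac1y\Big)(H-y+\log y+5)+\ve\le I-y+\log y+7+\ve\le2n+3 .
\end{equation}
Faithfulness implies $q_k\le\frac\ve{1-\ve}s_k\le\frac{s_k}{2n-1}$. Thus $\sum_kkq_k\le\frac{2n+3}{2n-1}\le\frac{19}{15}$, and $\EE K\le I-y+\log y+9$. The claim follows from $\log(I/\ve)-1\le y\le\log(I/\ve)$.
\end{proof}

These states satisfy $\ve\le1/I$, so the bounds of Theorems~\ref{thm:hashing} and~\ref{thm:tight} differ by at most $\log\log(I/\ve)+20$. We do not know whether the double logarithm can be removed. The proof used no property of LOCC other than~\eqref{eq:sep}, so it applies equally to separable and PPT instruments.

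\section{Consequences and extensions}

\subsection{A characterisation of the expected yield}

Let $I^*(\rho)$ be the supremum of $I(A'\rangle B')_{\Lambda(\rho)}$ over all LOCC channels $\Lambda$ acting on one copy of $\rho$. The asymptotic distillable entanglement is $E_D(\rho)=\lim_n\frac1nI^*(\rho^{\otimes n})$~\cite{HHH,DW}. The following is a single-copy version of this formula.

\begin{corollary}\label{cor:char}
If $I^*=I^*(\rho)\ge1$ and $0<\ve\le1/(4I^*)$, then
\begin{equation}
 I^*-\log\frac{I^*}\ve-10\ \le\ L^\ve(\rho)\ \le\ I^*+3 .
\end{equation}
\end{corollary}

\begin{proof}
The lower bound is trivial for $I^*=1$. Otherwise, apply Theorem~\ref{thm:hashing} to $\Lambda(\rho)$ and let the coherent information of $\Lambda(\rho)$ approach $I^*$.

For the upper bound, take an $\ve$-faithful protocol, twirl each branch as in Lemma~\ref{lem:verify}, and let both parties keep $k$. The state in branch $k$ has marginal entropy $k$ and joint entropy at most $1+2k\ve$. Hence $I^*\ge(1-2\ve)\,\EE K-1$. Since $\ve\le\frac14$, this gives $\EE K\le(1+4\ve)(I^*+1)\le I^*+3$.
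\end{proof}

One always has $I\le I^*\le E_D$. Whenever the hashing inequality is tight, as it is for maximally correlated states~\cite{Rains,DW}, the three quantities coincide. Corollary~\ref{cor:char} then says that one copy already delivers the optimal asymptotic rate, up to the logarithmic term.

\subsection{Many copies, channels, and infinite dimensions}

For $nI\ge1$ and $\ve\le1/(nI)$, Theorem~\ref{thm:hashing} gives
\begin{equation}
 L^\ve(\rho^{\otimes n})\ge nI-\log\frac{nI}\ve-10 .
\end{equation}
Fixed-length hashing at small constant error loses a term of order $\sqrt n$, which cannot be avoided in general~\cite{FWTD}. That term is absent from the expected yield. Taking $\ve=2^{-nR}$ shows that the expected rate $I-R$ is achievable with error exponent $R$, for all $0<R<I$.

The theorem also applies to the state obtained by sending half of an optimal input through a channel $\mathcal N$. One use of $\mathcal N$, assisted by two-way classical communication, thus generates an expected number of ebits given by~\eqref{eq:hashing}, where $I\ge1$ is now the coherent information of the channel.

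Since~\eqref{eq:hashing} contains no dimension, it extends to separable Hilbert spaces when $H(\rho_A)<\infty$ and $I$ is defined as $I(A:B)_\rho-H(\rho_A)$. To see this, let each party keep a finite-dimensional spectral subspace of their marginal and replace its complement by a flag. As the subspaces grow, the entropy of Alice's marginal converges to $H(\rho_A)$. The mutual information converges as well, by data processing and lower semicontinuity. One can therefore pass to the limit in~\eqref{eq:hashing}.

\subsection{Unknown and arbitrarily correlated inputs}\label{sec:unknown}

So far the input has commuted with the projectors $T_k$. At the price of a term of order $\log\log d_A$, the protocol of Theorem~\ref{thm:kraft} also handles superpositions of their ranges. We bound the overall error probability in this subsection. A guarantee conditioned on each length cannot hold for all inputs, because of~\eqref{eq:sep}.

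\begin{proposition}\label{prop:any}
Let $d_A\ge2$, $m=\lceil\log d_A\rceil$, and $0<\eta\le m^{-2}$. For every $\Omega\ge0$ on $AB$ with $\Tr_A\Omega\le\id_B$, there is a protocol satisfying the operator inequalities
\begin{equation}
 \sum_k\Mb_k\le\eta\,\id,\qquad\sum_kk\,M_k\ \ge\ \log_+\Omega-\log\frac{m+1}\eta-6 .
\end{equation}
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:kraft} to the projectors~\eqref{eq:levels} with $\delta=\eta/(8(m+1))$. For $0\le k\le m$, put $X_k=\id-\sum_{j\ge k}M_j$ and $\Pi_k=\sum_{j\ge k}T_j$. If $j\ge k$, then $0\le X_k\le\id-M_j$, so $T_jX_kT_j\le8\delta\,T_j$. For a unit vector $v$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}
 \|X_k^{1/2}\Pi_kv\|\le\sqrt{8\delta}\sum_{j=k}^m\|T_jv\|\le\sqrt\eta\,\|\Pi_kv\| .
\end{equation}
Since $\Pi_0=\id$ and $X_0=\sum_k\Mb_k$, the case $k=0$ is the first claim. For $k\ge1$,
\begin{equation}
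 \bra vX_k\ket v\le\big(\|\Pi_k^\perp v\|+\sqrt\eta\,\|\Pi_kv\|\big)^2\le\|\Pi_k^\perp v\|^2+2\sqrt\eta .
\end{equation}
In other words, $\sum_{j\ge k}M_j\ge\Pi_k-2\sqrt\eta\,\id$. Summing over $k=1,\dots,m$ and using $m\sqrt\eta\le1$, we get $\sum_kkM_k\ge\sum_kkT_k-2$. The second claim now follows from~\eqref{eq:levels-mean}.
\end{proof}

The condition on $\Omega$ is preserved under mixing. Protocols designed for different states can therefore be merged, much as prefix codes are merged in universal data compression.

\begin{corollary}\label{cor:family}
Let $\rho_1,\dots,\rho_N$ be states on $AB$ with coherent informations $I_1,\dots,I_N\ge1$, and let $m$ and $\eta$ be as in Proposition~\ref{prop:any}. There is one protocol with error probability at most $\eta$ on every input such that, for each $\theta$, its expected number of correct ebits on a single copy of $\rho_\theta$ is at least
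\begin{equation}
 I_\theta-\log\frac{N(m+1)I_\theta}{\eta}-10 .
\end{equation}
\end{corollary}

Each state thus yields its own coherent information, and not merely the smallest one in the family.

\begin{proof}
Take $\Omega=\frac1N\sum_\theta\Omega_{\rho_\theta}$. By operator monotonicity of the logarithm,
\begin{equation}
 \log_+\Omega\ge\log(\id+\Omega)-1\ge\log(\id+\Omega_{\rho_\theta}/N)-1\ge\log_+\Omega_{\rho_\theta}-\log N-1 .
\end{equation}
Now combine Proposition~\ref{prop:any} with Lemma~\ref{lem:pinch}(a).
\end{proof}

Our last result needs no list of candidate states.

\begin{theorem}[Hashing without assumptions on the source]\label{thm:universal}
Let $d_A\ge2$, $n\ge1$, $m=\lceil n\log d_A\rceil$, and $0<\eta\le m^{-2}$. There is a protocol on $A^nB^n$, depending only on $n$, $d_A$, $d_B$, and $\eta$, such that on every state $\tau_{A^nB^n}$ the error probability is at most $\eta$ and
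\begin{equation}
 \sum_kk\,\Tr\tau M_k\ \ge\ n\,I(A\rangle B)_{\bar\tau}-(d_A^2d_B^2-1)\log(n+1)-\log\frac{m+1}\eta-6,
\end{equation}
where $\bar\tau=\frac1n\sum_{i=1}^n\tau_{A_iB_i}$.
\end{theorem}

Universal variable-length protocols for i.i.d.\ pure states go back to Matsumoto and Hayashi~\cite{MH}. For unknown i.i.d.\ mixed states, the protocols of~\cite{TWMAH,TMGL} estimate the state on a vanishing fraction of the copies and reach the asymptotic rate $E_D$, which can be larger than the coherent information. Fixed rates for almost i.i.d.\ sources are treated in~\cite{RGLEL,Datta}. Theorem~\ref{thm:universal} differs from these results in that it concerns the expected yield, places no condition on the source, and has a logarithmic overhead. The operator used in the proof is modelled on Hayashi's universal decoder~\cite{Hayashi}.

\begin{proof}
Let $\omega=\int\xi_{AB}^{\otimes n}\,\mathrm d\xi$, where $\mathrm d\xi$ is the Hilbert--Schmidt probability measure on the states of $AB$. The de Finetti reduction of~\cite{CKR} states that every permutation-invariant state $\hat\tau$ on $A^nB^n$ satisfies
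\begin{equation}\label{eq:definetti}
 \hat\tau\le(n+1)^{d_A^2d_B^2-1}\,\omega .
\end{equation}
In particular, $\omega>0$. The state $\omega$ commutes with $V^{\otimes n}$ for every unitary $V$ on $AB$. By Schur--Weyl duality it then commutes with $X^{\otimes n}$ for every operator $X$, and hence with $\id\otimes\omega_{B^n}=\int(\id_A\otimes\xi_B)^{\otimes n}\,\mathrm d\xi$. Therefore $\Omega\coloneqq\omega\,(\id\otimes\omega_{B^n})^{-1}$ is positive definite and permutation invariant, with $\Tr_{A^n}\Omega=\id$ and $\log\Omega=\log\omega-\id\otimes\log\omega_{B^n}$.

Let $\hat\tau$ be the average of $\tau$ over all permutations of the $n$ pairs. Then
\begin{equation}
 \Tr\tau\log_+\Omega\ \ge\ \Tr\hat\tau\log\Omega
 =I(A^n\rangle B^n)_{\hat\tau}-D(\hat\tau\|\omega)+D(\hat\tau_{B^n}\|\omega_{B^n}).
\end{equation}
The last term is nonnegative, and $D(\hat\tau\|\omega)\le(d_A^2d_B^2-1)\log(n+1)$ by~\eqref{eq:definetti}. Strong subadditivity gives $H(A^n|B^n)\le\sum_iH(A_i|B_i)$, and every single-pair marginal of $\hat\tau$ equals $\bar\tau$. Hence $I(A^n\rangle B^n)_{\hat\tau}\ge nI(A\rangle B)_{\bar\tau}$. Proposition~\ref{prop:any} completes the proof.
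\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BDSW} C.~H. Bennett, D.~P. DiVincenzo, J.~A. Smolin, and W.~K. Wootters, \emph{Mixed-state entanglement and quantum error correction}, Phys. Rev. A \textbf{54}, 3824 (1996).

\bibitem{DW} I.~Devetak and A.~Winter, \emph{Distillation of secret key and entanglement from quantum states}, Proc. R. Soc. A \textbf{461}, 207 (2005).

\bibitem{BD} F.~Buscemi and N.~Datta, \emph{Distilling entanglement from arbitrary resources}, J. Math. Phys. \textbf{51}, 102201 (2010).

\bibitem{DBWR} F.~Dupuis, M.~Berta, J.~Wullschleger, and R.~Renner, \emph{One-shot decoupling}, Commun. Math. Phys. \textbf{328}, 251 (2014).

\bibitem{FWTD} K.~Fang, X.~Wang, M.~Tomamichel, and R.~Duan, \emph{Non-asymptotic entanglement distillation}, IEEE Trans. Inf. Theory \textbf{65}, 6454 (2019).

\bibitem{RT} B.~Regula and M.~Tomamichel, \emph{Rethinking quantum smooth entropies: Tight one-shot analysis of quantum privacy amplification}, arXiv:2603.04493 (2026).

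\bibitem{KDS} T.~V. Kondra, C.~Datta, and A.~Streltsov, \emph{Catalytic transformations of pure entangled states}, Phys. Rev. Lett. \textbf{127}, 150503 (2021).

\bibitem{RLD} B.~Regula, L.~Lami, and N.~Datta, \emph{Tight relations and equivalences between smooth relative entropies}, arXiv:2501.12447 (2025).

\bibitem{Frenkel} P.~E. Frenkel, \emph{Integral formula for quantum relative entropy implies data processing inequality}, Quantum \textbf{7}, 1102 (2023).

\bibitem{JP} D.~Jonathan and M.~B. Plenio, \emph{Minimal conditions for local pure-state entanglement manipulation}, Phys. Rev. Lett. \textbf{83}, 1455 (1999).

\bibitem{Hardy} L.~Hardy, \emph{Method of areas for manipulating the entanglement properties of one copy of a two-particle pure entangled state}, Phys. Rev. A \textbf{60}, 1912 (1999).

\bibitem{LA} C.~T. Li and V.~Anantharam, \emph{One-shot variable-length secret key agreement approaching mutual information}, arXiv:1809.01793 (2018).

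\bibitem{AGHY} A.~Anshu, A.~Garg, A.~W. Harrow, and P.~Yao, \emph{Expected communication cost of distributed quantum tasks}, arXiv:1605.04601 (2016).

\bibitem{DL} N.~Datta and F.~Leditzky, \emph{Second-order asymptotics for source coding, dense coding, and pure-state entanglement conversions}, IEEE Trans. Inf. Theory \textbf{61}, 582 (2015).

\bibitem{HT} C.~Hirche and M.~Tomamichel, \emph{Quantum R\'enyi and $f$-divergences from integral representations}, Commun. Math. Phys. \textbf{405}, 208 (2024).

\bibitem{HTW} M.~Hayashi, H.~Tyagi, and S.~Watanabe, \emph{Secret key agreement: General capacity and second-order asymptotics}, IEEE Trans. Inf. Theory \textbf{62}, 3796 (2016).

\bibitem{BK} H.~Barnum and E.~Knill, \emph{Reversing quantum dynamics with near-optimal quantum and classical fidelity}, J. Math. Phys. \textbf{43}, 2097 (2002).

\bibitem{Gao} J.~Gao, \emph{Quantum union bounds for sequential projective measurements}, Phys. Rev. A \textbf{92}, 052331 (2015).

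\bibitem{HP} F.~Hiai and D.~Petz, \emph{The proper formula for relative entropy and its asymptotics in quantum probability}, Commun. Math. Phys. \textbf{143}, 99 (1991).

\bibitem{TH} M.~Tomamichel and M.~Hayashi, \emph{A hierarchy of information quantities for finite block length analysis of quantum tasks}, IEEE Trans. Inf. Theory \textbf{59}, 7693 (2013).

\bibitem{NS} M.~Nussbaum and A.~Szko{\l}a, \emph{The Chernoff lower bound for symmetric quantum hypothesis testing}, Ann. Statist. \textbf{37}, 1040 (2009).

\bibitem{Li} K.~Li, \emph{Second-order asymptotics for quantum hypothesis testing}, Ann. Statist. \textbf{42}, 171 (2014).

\bibitem{ASY} A.~Ambainis, A.~Smith, and K.~Yang, \emph{Extracting quantum entanglement (general entanglement purification protocols)}, in Proc. 17th IEEE Conference on Computational Complexity (2002).

\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis} (Springer, 1997).

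\bibitem{HHH} M.~Horodecki, P.~Horodecki, and R.~Horodecki, \emph{Unified approach to quantum capacities: Towards quantum noisy coding theorem}, Phys. Rev. Lett. \textbf{85}, 433 (2000).

\bibitem{Rains} E.~M. Rains, \emph{A semidefinite program for distillable entanglement}, IEEE Trans. Inf. Theory \textbf{47}, 2921 (2001).

\bibitem{MH} K.~Matsumoto and M.~Hayashi, \emph{Universal distortion-free entanglement concentration}, Phys. Rev. A \textbf{75}, 062338 (2007).

\bibitem{TWMAH} R.~Takagi, K.~Watanabe, T.~Matsuura, H.~Arai, and M.~Hayashi, \emph{Universal distillation of quantum entanglement}, arXiv:2609.40215 (2026).

\bibitem{TMGL} S.~Tirone, F.~A. Mele, V.~Giovannetti, and L.~Lami, \emph{Universal entanglement distillation}, arXiv:2609.40080 (2026).

\bibitem{RGLEL} J.~Rizzo, F.~Girardi, L.~Lami, J.~Eisert, and L.~Leone, \emph{Universal quantum coding}, arXiv:2609.38038 (2026).

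\bibitem{Datta} N.~Datta, \emph{Robustness of entanglement manipulation for almost i.i.d.\ sources}, arXiv:2606.06392 (2026).

\bibitem{Hayashi} M.~Hayashi, \emph{Universal coding for classical-quantum channel}, Commun. Math. Phys. \textbf{289}, 1087 (2009).

\bibitem{CKR} M.~Christandl, R.~K\"onig, and R.~Renner, \emph{Postselection technique for quantum channels with applications to quantum cryptography}, Phys. Rev. Lett. \textbf{102}, 020504 (2009).

\bibitem{OV} R.~O'Donnell and R.~Venkateswaran, \emph{The quantum union bound made easy}, in Proc. Symposium on Simplicity in Algorithms (2022).

\end{thebibliography}

\appendix

\section{A union bound followed by a square-root measurement}\label{app:seq}

The first half of the argument is a variant of the telescoping proofs of the quantum union bound~\cite{Gao,OV}. We keep one extra term, which later absorbs the cross term with the square-root measurement.

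\begin{proof}[Proof of Lemma~\ref{lem:seq}]
Put $\phi_0=v$ and $\phi_j=Q_j^\perp\phi_{j-1}$, so that $\phi_r=\phi$. Let $z=v-\phi$ and $u=\re\langle v|z\rangle$. Then
\begin{equation}
 z=\sum_jQ_j\phi_{j-1},\qquad\sum_j\|Q_j\phi_{j-1}\|^2=1-\|\phi\|^2=2u-\|z\|^2 .
\end{equation}
Consequently,
\begin{equation}
 u=\sum_j\re\langle Q_jv|Q_j\phi_{j-1}\rangle\le\sum_j\Big(\|Q_jv\|^2+\tfrac14\|Q_j\phi_{j-1}\|^2\Big)=\beta+\frac u2-\frac{\|z\|^2}4 .
\end{equation}
Rearranging gives
\begin{equation}\label{eq:gao-plus}
 2u+\|z\|^2\le4\beta ,
\end{equation}
and in particular $1-\|\phi\|^2\le4\beta$.

Now let $S\ge\proj v$ and $z'=v-f(S)v$. Since $1-|c|^2\le2-2\re c$ for every complex number $c$,
\begin{equation}\label{eq:split}
\begin{aligned}
 1-\big|\bra vf(S)\ket\phi\big|^2&\le2-2\re\langle v-z'|v-z\rangle\\
 &=2\re\langle z'|v\rangle+2u-2\re\langle z'|z\rangle\\
 &\le2\re\langle z'|v\rangle+\|z'\|^2+2u+\|z\|^2\ \le\ \bra vg(S)\ket v+4\beta .
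\end{aligned}
\end{equation}
Here $g\coloneqq2(1-f)+(1-f)^2$, and the last step uses~\eqref{eq:gao-plus}. We claim that
\begin{equation}\label{eq:scalar}
 g(s)\le8(s-1)+7\Big(\frac1s-1\Big)\qquad\text{for all }s>0 .
\end{equation}
For $s<\frac12$ we have $g(s)=3$, while the right-hand side is decreasing on $(0,\frac12]$ and equals $3$ at $s=\frac12$. For $s\ge\frac12$ we have $g(s)=3-4s^{-1/2}+s^{-1}$. The tangent bound $s^{-1/2}\ge1-\frac12(s-1)$ gives $g(s)\le2(s-1)+(s^{-1}-1)$, and adding $6(s+s^{-1}-2)\ge0$ yields~\eqref{eq:scalar}.

Finally, $S\ge\proj v$ implies that $v$ lies in the support of $S$ and that $\bra vS^{-1}\ket v\le1$, with the inverse taken on the support. By~\eqref{eq:scalar}, $\bra vg(S)\ket v\le8(\bra vS\ket v-1)$. Inserting this into~\eqref{eq:split} proves~\eqref{eq:seq}.
\end{proof}

\end{document}
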